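# Optimal Margin Bounds by Selection among Support Vector Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A conventional margin bound holds for all classifiers at once, and for this reason it must contain logarithmic factors. The known lower bounds for learning algorithms contain no such factors. For Support Vector Machines (SVM) and boosting on non-separable data, it has been open whether an algorithm that returns a hyperplane, or a voting classifier, can meet these lower bounds. We show that one can. Given $n$ examples in the unit ball and a hyperplane that misses margin $\gamma$ on at most a prescribed fraction $\tau$ of them, our algorithm returns a hyperplane with at most $1/\gamma^2$ support vectors. With probability $1-\delta$, its error is at most $\tau+O(\sqrt{\tau D/n}+D/n)$, where $D=1/\gamma^2+\ln(1/\delta)$. The same bound holds for votes over $N$ base classifiers with $D=\ln N/\gamma^2+\ln(1/\delta)$. The algorithm runs in time polynomial in the input size and $1/\gamma$. Its analysis counts the distinct models that arise from subsets of a dataset.

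## 1 Introduction

Margins are the standard explanation of why SVMs and boosting predict well in high dimension. Suppose that a classifier $f$ misses margin $\gamma$ on a fraction $\tau$ of $n$ training examples. Put $\ell_\gamma=1/\gamma^2$ for hyperplanes, and $\ell_\gamma=\ln N/\gamma^2$ for votes over $N$ base classifiers. The sharpest margin bounds (Larsen & Schalburg, 2025a;b) say that, with probability $1-\delta$, every such $f$ has error at most
$$\tau+O\left(\sqrt{\frac{\tau(\ell_\gamma\ln(e/\tau)+\ln(1/\delta))}{n}}+\frac{\ell_\gamma\ln(en/\ell_\gamma)+\ln(1/\delta)}{n}\right).\tag{1}$$
The factors $\ln(e/\tau)$ and $\ln(en/\ell_\gamma)$ are needed because *some* classifier with good margins is this bad. For the classifier that an *algorithm* returns, the known lower bound is only
$$\tau+\Omega\left(\sqrt{\tau\ell_\gamma/n}+\ell_\gamma/n\right)\tag{2}$$
(Grønlund et al., 2019; 2020). The first of these papers asked whether a particular boosting algorithm can avoid the logarithmic loss. The second leaves the same gap for SVMs.

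We close both gaps with an idea from *model enumeration*. Kanamori, Hara, Ishihata, and Arimura (2019) listed the distinct SVM models obtained from all subsets of a dataset. Their key observation is that a model stays the same on every subset lying between its support and its training set, so that the subsets collapse into far fewer classes. In their experiments, some enumerated models had a smaller test loss than the optimal one. We prove that a suitable choice among models trained on subsets attains (2). This approach has two merits:

- **Simple models:** The output is one sparse hyperplane or one voting classifier. It is not a randomized predictor or a majority of such models.
- **Post-processing:** The given classifier $f$ may come from any method run on the same data, such as a soft-margin SVM or AdaBoost.

### Contributions

1. We give an algorithm that applies to every solver whose models are determined by $\ell$ support examples. If at most $k$ examples are discarded by an arbitrary data-dependent rule, its error is at most $k/n+O((\sqrt{kD}+D)/n)$, where $D=\ell+\ln(1/\delta)$ (Theorem 1).
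2. We deduce that (2) is attained for every $\tau$, both by hyperplanes and by voting classifiers (Theorem 2).
3. We obtain agnostic learners for both classes that are minimax optimal up to an absolute constant (Section 5).

### Related Work

*Stable compression* is the name used in learning theory for the property behind the enumeration. Bousquet et al. (2020) used it to show that the SVM is optimal on separable data in $\mathbb R^d$. Hanneke and Kontorovich (2021), the work closest to ours, proved the optimal margin bound for the SVM and the perceptron when $\tau=0$. They also bound the error of stable schemes that make training errors. However, an arbitrary choice of discarded examples is not a stable operation, so that bound does not apply here.

*First-order agnostic bounds* without logarithms are known for classes of finite VC dimension (Mathiasen et al., 2026). In general they require predictors outside the class (Hanneke et al., 2024). Filmus et al. (2023) obtained the corresponding online rate for classes of finite Littlestone dimension, and online-to-batch conversion turns it into a bound for a randomized predictor. Our result differs from these in that it efficiently returns a single hyperplane or voting classifier.

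*Reductions to the realizable case* run a learner on a largest realizable subset (David et al., 2016), or run it many times and validate (Hopkins et al., 2022). They lose logarithmic factors. We avoid this loss by Dudley's chaining method, using lists of enumerated models as the nets.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A *dataset* $S=(z_1,\dots,z_n)$ consists of independent examples $z_i=(x_i,y_i)$ from a distribution $P$ on $\mathcal X\times\{-1,1\}$. For $I\subseteq[n]$, $S_I$ is the subsequence indexed by $I$. A *$p$-sample* of $I$ contains each element of $I$ independently with probability $p$.

A *model* is a function $h:\mathcal X\to\mathbb R$. Its error region, its error, and its misclassified indices are
$$E(h)=\{(x,y): yh(x)\le0\},\qquad L(h)=P(E(h)),\qquad V(h)=\{i: z_i\in E(h)\}.$$
The letter $C$ denotes absolute constants. As usual, all maps and events are assumed measurable.

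**Lemma 1.** Let $X$ be binomial with mean $\mu$, and let $t>0$. With probability at least $1-2e^{-t}$,
$$|X-\mu|\le\sqrt{2t\min\{X,\mu\}}+2t.$$

*Proof.* By the Chernoff and Bernstein inequalities, $-\sqrt{2\mu t}\le X-\mu\le\sqrt{2\mu t}+t$ with the stated probability. This settles the case $X\ge\mu$. If $X<\mu$, then $\sqrt\mu-\sqrt X\le(\mu-X)/\sqrt\mu\le\sqrt{2t}$. Hence $\mu-X\le\sqrt{2t}\sqrt\mu\le\sqrt{2tX}+2t$. □

### 2.1 Margin Classifiers

We consider two model spaces $\mathcal F$.

- *Hyperplanes.* $\mathcal X$ is the unit ball of a Hilbert space, for example the feature space of a kernel, and $\mathcal F=\{\langle w,\cdot\rangle:\|w\|\le1\}$. Here $\ell_\gamma=1/\gamma^2$.
- *Voting classifiers.* $\mathcal F$ is the convex hull of functions $\phi_1,\dots,\phi_N:\mathcal X\to[-1,1]$, where $N\ge2$. Here $\ell_\gamma=\ln N/\gamma^2$.

For $\gamma\in(0,1]$, the *margin errors* of $f\in\mathcal F$ are
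$$L^\gamma(f)=P\{(x,y): yf(x)<\gamma\},\qquad L^\gamma_S(f)=\tfrac1n|\{i: y_if(x_i)<\gamma\}|.$$

## 3 Problem Formulation

A *solver* $\mathcal A$ is a deterministic partial map from sequences of examples to models that makes no error on its input. We write $\mathcal A(J)$ for $\mathcal A(S_J)$. The next definition is Assumption 1 of Kanamori et al. (2019) together with a bound on the support size.

**Definition 1.** A set $I\subseteq[n]$ is *$\ell$-supported* if, for every $J\subseteq I$, the model $\mathcal A(J)$ is defined and there is a set $\operatorname{supp}(J)\subseteq J$ of size at most $\ell$ such that
$$\operatorname{supp}(J)\subseteq J'\subseteq J\implies\mathcal A(J')=\mathcal A(J).\tag{3}$$

This property depends only on $S_I$, and it passes to subsets of $I$.

An exact SVM in a Hilbert space can have arbitrarily many support vectors. We therefore use the perceptron (Novikoff, 1962) and multiplicative updates (Littlestone, 1988) as solvers. Their mistake bounds are classical. Hanneke and Kontorovich (2021) used the stability of the perceptron in the same way.

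**Proposition 1 (key property of solvers).** For each model space and each integer $b\ge1$, there is a solver $\mathcal A_b$ with values in $\mathcal F$ such that the following holds. If some $f\in\mathcal F$ has $y_if(x_i)\ge b^{-1/2}$ for all $i\in I$, then $I$ is $\ell$-supported, where $\ell=b$ for hyperplanes and $\ell=\lceil2b\ln N\rceil$ for voting classifiers.

*Proof.* Put $\eta=b^{-1/2}$. On input $J\subseteq I$, the solver repeatedly updates its model on the smallest misclassified index of $J$, and stops when there is none. Let $\operatorname{supp}(J)$ be the set of indices used for updates. On any $J'$ with $\operatorname{supp}(J)\subseteq J'\subseteq J$, the solver makes the same updates and then stops. This gives (3). It remains to bound the number $t$ of updates.

For hyperplanes, start with $u=0$, update by $u\leftarrow u+y_ix_i$, and use the weight vector $u/\max\{1,\|u\|\}$. If $f=\langle w,\cdot\rangle$, then $\eta t\le\langle u,w\rangle\le\|u\|\le\sqrt t$. Hence $t\le b$.

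For voting classifiers, start with weights $\omega_a=1$ for $a\in[N]$, and update by $\omega_a\leftarrow\omega_ae^{\eta y_i\phi_a(x_i)}$. The model is $\sum_a\omega_a\phi_a/Z$, where $Z=\sum_a\omega_a$. By Hoeffding's lemma, an update on a misclassified example multiplies $Z$ by at most $e^{\eta^2/2}$. The average of $\ln\omega_a$ under the coefficients of $f$ grows by at least $\eta^2$. Hence $\eta^2t\le\ln Z\le\ln N+\eta^2t/2$, and $t\le2b\ln N$. □

We can now state the problem. The pair $(f,\gamma)$ in it may be any function of $S$.

**Problem 1 (Optimal margin learning).** Given $S$, $f\in\mathcal F$, and $\gamma\in(0,1]$, compute $h\in\mathcal F$ with the following guarantee. For every $P$, $\tau\in[0,1]$, and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$L_S^\gamma(f)\le\tau\implies L(h)\le L_S^\gamma(f)+C\left(\sqrt{\frac{\tau(\ell_\gamma+\ln(1/\delta))}{n}}+\frac{\ell_\gamma+\ln(1/\delta)}{n}\right).\tag{4}$$

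A natural attempt is to discard the $k$ margin errors of $f$ and retrain on the rest. A union bound over the models obtainable in this way gives a deviation of order $\sqrt{k\ell\ln(2+k/\ell)}/n$, which still has a logarithm. We remove it by retraining on subsets of several sizes.

## 4 Algorithm

### 4.1 The outline of our algorithm

For Problem 1, we call the following procedure with $I=\{i:y_if(x_i)\ge\gamma\}$ and the solver $\mathcal A_b$, where $b=\lceil1/\gamma^2\rceil$.

> **Algorithm 1** ThinSV$(S,I,\mathcal A)$
>
> 1. Let $K=[n]\setminus I$, and let $\bar\jmath\ge1$ be the least integer with $2^{\bar\jmath}\ge|K|$.
> 2. Draw independent uniform $\xi_1,\dots,\xi_n\in[0,1]$. Let $R_j=\{i:\xi_i\le2^{-j}\}$ and $W=[n]\setminus R_1$.
> 3. For $j=1,\dots,\bar\jmath$, compute $h_j=\mathcal A(I\cap R_j)$ and $v_j=|V(h_j)\cap W|$.
> 4. Return a model $h_s$, $1\le s\le\bar\jmath$, with the smallest $v_s$.

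The procedure uses neither $\tau$ nor $\delta$. Note that $W$ is not an independent validation set, because $I$ depends on all of $S$.

The idea is as follows. A model trained on a thinner subset belongs to a shorter list of possible models, and each $h_j$ makes few errors on $I$. If each $h_j$ also misclassifies almost all of $K$, then consecutive models are close and chaining applies. Otherwise, some $h_j$ makes fewer errors than the discarded set contains, and this gain pays for the larger deviation.

### 4.2 The correctness

We begin with two lemmas about a fixed dataset. The first counts the distinct models. Its sampling argument goes back to Tuza (1987) and Clarkson and Shor (1989).

For $R\subseteq[n]$ and $q>0$, let $\mathcal M(R,q)$ be the set of models $\mathcal A(J)$ such that $J\subseteq R$ is $\ell$-supported and $|R\setminus J|\le q$.

**Lemma 2.** For every real $D\ge\ell$, we have $|\mathcal M(R,q)|\le(e(1+q/D))^D$.

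*Proof.* Choose one such set $J$ for each model. By (3), the intervals $\{Y:\operatorname{supp}(J)\subseteq Y\subseteq J\}$ of distinct models are disjoint. Let $p=D/(D+q)$. A $p$-sample of $R$ falls in each interval with probability at least $p^D(1-p)^q$. Hence there are at most $(1+q/D)^D(1+D/q)^q\le(e(1+q/D))^D$ intervals. □

The second is a finite-population form of the bound of Bousquet et al. (2020).

**Lemma 3.** Let $I$ be $\ell$-supported, and let $Y$ be a $p$-sample of $I$. For every $x>0$,
$$\Pr\big[\,|V(\mathcal A(Y))\cap I|\ge x\,\big]\le2^\ell e^{-px/2}.$$

*Proof.* Let $B$ be this event. Let $Y'$ be a $\frac12$-sample of $Y$, and let $B'$ be the event that $B$ holds and $\mathcal A(Y')=\mathcal A(Y)$. Given $Y$, the set $Y'$ contains $\operatorname{supp}(Y)$ with probability at least $2^{-\ell}$. Thus $\Pr[B']\ge2^{-\ell}\Pr[B]$.

On $B'$, the set $V(\mathcal A(Y'))\cap I$ has at least $x$ elements and is disjoint from $Y$. Given $Y'$, this is a fixed subset of $I\setminus Y'$. Each of its elements lies in $Y$ independently with probability $(p/2)/(1-p/2)\ge p/2$. Thus $\Pr[B']\le e^{-px/2}$. □

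Now fix a solver, an integer $\ell\ge1$, a real $k\ge0$, a number $\delta\in(0,1)$, and any rule $I=I(S)$. Call $S$ *admissible* if $I$ is $\ell$-supported and $|K|\le k$. Put
$$D=\ell+\ln(1/\delta)+3.$$
We seek a deviation of order $\sqrt{kD}+D$. We may therefore enlarge $k$, to at most $2k+2D$, so that $k=2^mD$ for an integer $m\ge1$.

Let $M=m+\lceil\log_2D\rceil$. If $S$ is admissible, then $\bar\jmath\le M$, and we define $h_j$ and $v_j$ as in Line 3 for all $j\le M$. Put
$$t_j=\begin{cases}(m-j+1)D&(1\le j\le m),\\ D+j-m&(m<j\le M),\end{cases}\qquad \mathcal M_j=\mathcal M\big(R_j,\;3\cdot2^{\max\{m-j,0\}}D\big).$$
Then $\sum_je^{-t_j}\le2e^{-D}$, and $t_j\le2D$ for $j\ge m$. With $r=\max\{m-j,0\}$, Lemma 2 gives
$$|\mathcal M_j|\le(4e\cdot2^r)^D\le e^{3t_j}.\tag{5}$$
Each list $\mathcal M_j$ is determined by $\xi$ and $S_{R_1}$, although $h_j$ is not.

**Lemma 4 (Property 1).** For every admissible $S$, the following hold with probability at least $1-5e^{-D}$ over $\xi$:

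- (i) $h_j\in\mathcal M_j$ for all $j\le M$;
- (ii) $|V(h_j)\cap I|\le a_j:=4t_j2^j$ for all $j\le m$;
- (iii) $|K\cap W|\le|K|/2+\sqrt{kD}$ and $|W|\ge n/2-\sqrt{nD}$.

*Proof.* Let $j\le m$ and $r=m-j$. The binomial variable $|K\cap R_j|$ has mean at most $2^rD$. By Markov's inequality applied to its exponential, it exceeds $3\cdot2^rD$ with probability at most $e^{(e-4)2^rD}\le e^{-t_j}$. If this happens for no $j\le m$, then (i) holds for $j\le m$. It then also holds for $j>m$, since $R_j\subseteq R_m$.

By Lemma 3, (ii) fails at level $j$ with probability at most $2^\ell e^{-2t_j}\le e^{-t_j}$. By Hoeffding's inequality, each part of (iii) fails with probability at most $e^{-2D}$. The total is at most $4e^{-D}+2e^{-2D}\le5e^{-D}$. □

For a set $G$ of examples, let
$$c(G)=|\{i\in W:z_i\in G\}|,\qquad\Delta(G)=|W|\,P(G)-c(G).$$
Let $\mathcal G_j$ consist of the sets $E(h)$ with $h\in\mathcal M_j$. If $j<m$, we also include $E(h)\setminus E(h')$ and $E(h')\setminus E(h)$ for all $h\in\mathcal M_j$ and $h'\in\mathcal M_{j+1}$.

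**Lemma 5 (Property 2).** With probability at least $1-4e^{-D}$ over $S$ and $\xi$, every $j\le M$ and every $G\in\mathcal G_j$ satisfy
$$|\Delta(G)|\le4\sqrt{t_j\,c(G)}+16t_j.$$

*Proof.* Condition on $\xi$ and $S_{R_1}$. The families $\mathcal G_j$ are then fixed, and the examples in $W$ are independent draws from $P$. By (5), $|\mathcal G_j|\le e^{3t_j}+2e^{6t_j}\le e^{7t_j}$. Apply Lemma 1 with $t=8t_j$ to each $G\in\mathcal G_j$. The total failure probability is at most $\sum_j2e^{-t_j}\le4e^{-D}$. □

The two properties together give our general bound.

**Theorem 1.** With probability at least $1-\delta$, if $I$ is $\ell$-supported and $|K|\le k$, then the output of ThinSV satisfies
$$nL(h_s)\le|K|+C\big(\sqrt{kD}+D\big).$$

*Proof.* The claim is trivial if $n<16D$, so let $n\ge16D$. Since $9e^{-D}\le\delta$, it suffices to prove the bound when $S$ is admissible and Properties 1 and 2 hold.

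Put $\sigma=\sqrt{kD}=2^{m/2}D$ and $\kappa=|K\cap W|$. Define the *gain* $g=\max\{\kappa-v_s,0\}$. For $j\le m$ and $r=m-j$, the definitions give
$$a_j=4(r+1)2^{-r}k\le4k,\qquad\sqrt{t_ja_j}=2(r+1)2^{-r/2}\sigma,\qquad t_j\le(r+1)2^{-r/2}\sigma.\tag{6}$$

*Step 1: errors on $W$.* By (ii), $v_j\le\kappa+a_j$ for $j\le m$. Also $v_s\le v_1$ and $a_1=8mD\le9\sigma$. Considering the cases $g>0$ and $g=0$, we obtain
$$v_s\le\kappa-g+9\sigma.\tag{7}$$
Moreover, $v_s\le5k$ and $v_m\le5k$ by (6).

*Step 2: distances between models.* For $j\le m$, let $d_j$ be the number of indices of $W$ in the symmetric difference of $V(h_j)$ and $K$. Then
$$d_j=2|V(h_j)\cap I\cap W|+\kappa-v_j.$$
If $j\le\bar\jmath$, the choice of $s$ gives $\kappa-v_j\le g$. If $j>\bar\jmath$, then $\kappa\le|K|\le2^j\le a_j$. In both cases $d_j\le3a_j+g$.

For $j<m$, let $G_j=E(h_j)\setminus E(h_{j+1})$ and $G'_j=E(h_{j+1})\setminus E(h_j)$. Both belong to $\mathcal G_j$ by (i). Since $a_{j+1}\le2a_j$,
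$$c(G_j),\ c(G'_j)\le d_j+d_{j+1}\le9a_j+2g.\tag{8}$$

*Step 3: chaining.* Let $s'=\max\{s,m\}$. Additivity of $\Delta$ gives
$$\Delta(E(h_s))=\Delta(E(h_{s'}))+\sum_{s\le j<m}\big(\Delta(G_j)-\Delta(G'_j)\big).$$
Since $t_{s'}\le2D$ and $v_{s'}\le5k$, Property 2 bounds the first term by $4\sqrt{10kD}+32D\le45\sigma$.

Let $j<m$ and $r=m-j$. By Property 2, (6), (8), and $t_j\le mD$, each of $|\Delta(G_j)|$ and $|\Delta(G'_j)|$ is at most
$$12\sqrt{t_ja_j}+4\sqrt{2t_jg}+16t_j\le40(r+1)2^{-r/2}\sigma+6\sqrt{mDg}.$$
As $\sum_{r\ge0}(r+1)2^{-r/2}<12$, the sum over $j$ is at most
$$960\sigma+12\sqrt{m^3Dg}\le960\sigma+g+36m^3D.$$
Finally, $m^3\le33\cdot2^{m/2}$ gives $m^3D\le33\sigma$. Hence
$$\Delta(E(h_s))\le g+2193\sigma.\tag{9}$$

*Step 4: cancellation of the gain.* Adding (7) and (9) and using (iii),
$$|W|\,L(h_s)=v_s+\Delta(E(h_s))\le\kappa+2202\sigma\le|K|/2+2203\sigma.$$
Put $\varepsilon=2\sqrt{D/n}\le1/2$. By (iii), $n/|W|\le2/(1-\varepsilon)\le2(1+2\varepsilon)$. Since $|K|\le\sqrt{kn}$, we have $2\varepsilon|K|\le4\sigma$. Therefore $nL(h_s)\le|K|+9000\sigma$. □

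We now obtain the main result.

**Theorem 2.** ThinSV solves Problem 1 for hyperplanes and for voting classifiers.

*Proof.* For each $b\ge1$, apply Theorem 1 to the solver $\mathcal A_b$, with $\ell$ as in Proposition 1, with $k=\tau n$, and with failure probability $\delta/(b(b+1))$. All these statements hold together with probability at least $1-\delta$.

Take $b=\lceil1/\gamma^2\rceil$. By Proposition 1, the set $I=\{i:y_if(x_i)\ge\gamma\}$ is $\ell$-supported, and $|K|=nL^\gamma_S(f)$. Since $\ell+\ln(b(b+1))+3=O(\ell_\gamma)$, we get (4). □

### 4.3 Bounds without a prescribed margin error

In (4), as in the lower bound (2), the number $\tau$ is fixed before the data are drawn. Replacing it by the observed value costs a small additive term, which we have not removed.

**Corollary 1.** With probability at least $1-\delta$, the conclusion of (4) holds with $\tau=L_S^\gamma(f)$, provided that $\ln\ln(3+\min\{|K|,n/|K|\})$ is added to $\ln(1/\delta)$. The minimum is read as $0$ if $K=\emptyset$.

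*Proof.* For each $i\ge0$, apply Theorem 2 with $\tau=\min\{1,2^i/n\}$ and with $\tau=2^{-i}$, each with failure probability $\delta/(2(i+1)(i+2))$. One of these values satisfies $|K|\le\tau n\le2|K|+1$ with $i=O(\ln(3+\min\{|K|,n/|K|\}))$. □

Unlike the logarithms in (1), this term is not multiplied by $\ell_\gamma$.

**Complexity.** ThinSV calls the solver $O(\log(2+|K|))$ times. For hyperplanes, each call makes at most $1/\gamma^2$ updates. Given $I$, the total cost is $O(n\gamma^{-2}\log(2+|K|))$ kernel evaluations, and the output has at most $1/\gamma^2$ support vectors. For voting classifiers, the cost is $O(nN\ell_\gamma\log(2+|K|))$ arithmetic operations.

## 5 Applications

### 5.1 Agnostic Learning

**Corollary 2.** Fix $\gamma$, and let $\tau^*=\inf_{f\in\mathcal F}L^\gamma(f)$ and $D=\ell_\gamma+\ln(1/\delta)$. Apply ThinSV to a minimizer of $L_S^\gamma$. With probability at least $1-\delta$, the output $h\in\mathcal F$ satisfies
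$$L(h)\le\tau^*+C\big(\sqrt{\tau^*D/n}+D/n\big).\tag{10}$$

*Proof.* Fix $f^\circ\in\mathcal F$ with $nL^\gamma(f^\circ)\le\mu:=n\tau^*+1$, and let $t=\ln(4/\delta)$. By Lemma 1, with probability at least $1-\delta/2$, the model $f^\circ$ has at most $k=\mu+\sqrt{2\mu t}+2t$ margin errors. The minimizer then has at most $k$ as well. Apply Theorem 2 with $\tau=\min\{1,k/n\}$ and failure probability $\delta/2$, and use $k\le2\mu+3t$ in the square root. □

The same argument applies to affine halfspaces in $\mathbb R^d$ with no margin. Let the solver minimize $\|u\|$ subject to $y_i\langle u,(x_i,1)\rangle\ge1$. By Carathéodory's theorem, optimality is certified by Lagrange multipliers on at most $d+1$ constraints. Hence every separable set is $(d+1)$-supported. For a largest separable set $I$, Theorem 1 yields a halfspace satisfying (10), with $D=d+\ln(1/\delta)$ and with $\tau^*$ the least error of a halfspace.

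For hyperplanes, exact minimization can be replaced by a best-first enumeration over deleted examples. A branching perceptron of this kind was used by Diakonikolas et al. (2019).

**Proposition 2.** Let $k^*=\min_fnL_S^\gamma(f)$. A hyperplane $f$ with $nL_S^{\gamma/3}(f)\le k^*$ can be found with $n(2+\gamma^2k^*)^{O(1/\gamma^2)}$ kernel evaluations. Applied to $(f,\gamma/3)$, ThinSV satisfies (10).

*Proof.* Let $T=\lfloor3/\gamma^2\rfloor$. We search a tree of triples $(u,K,t)$ with root $(0,\emptyset,0)$. A triple is terminal if $y_i\langle u,x_i\rangle\ge1$ for all $i\notin K$. Otherwise, let $i\notin K$ be the first index violating this. The children are $(u,K\cup\{i\},t)$ and, if $t<T$, also $(u+y_ix_i,K,t+1)$. We extract triples from a heap in ascending order of $|K|$, and stop at the first terminal one.

Every triple has $\|u\|^2\le3t\le9/\gamma^2$. At a terminal triple, $w=\gamma u/3$ therefore has norm at most one and margin at least $\gamma/3$ outside $K$.

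Let $K^*$ be the set of margin errors of an optimal hyperplane. Follow the path that deletes $i$ if $i\in K^*$ and updates otherwise. Any $t$ such updates give $\gamma t\le\|u\|\le\sqrt{3t}$, so the limit $T$ never blocks this path. It ends at a terminal triple with $K\subseteq K^*$.

Thus only triples with $|K|\le k^*$ are extracted. There are at most $\binom{k^*+T+2}{T+1}=(2+\gamma^2k^*)^{O(1/\gamma^2)}$ of them. The proof of Corollary 2 uses only that the number of margin errors is at most $k^*$, so it gives the last claim. □

### 5.2 Optimality

For completeness, we check that (10) is tight. This part is not new; compare Grønlund et al. (2019; 2020).

We use the following consequence of Theorems 14.1 and 14.5 of Devroye et al. (1996). Let $n\ge d\ge2$ and $0\le\tau\le1/4$. For every learner, there is a distribution of labeled examples on any given $d$ points, with Bayes error at most $\tau$, on which the expected excess error is $\Omega(\sqrt{\tau d/n}+d/n)$.

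If $\mathcal F$ realizes every labeling of the $d$ points with margin $\gamma$, then the Bayes error equals $\tau^*$. It thus suffices to find $d=\Omega(\ell_\gamma)$ such points. Let $\gamma^2\le1/6$. For hyperplanes, take $\lfloor1/\gamma^2\rfloor$ orthonormal vectors.

For voting classifiers, let $N\ge\gamma^{-10}$. Let $q$ be the largest power of two not exceeding $1/(3\gamma^2)$, and let $a=\lfloor\log_2(N/q^4)\rfloor\ge\frac15\log_2N$. On the $aq=\Omega(\ell_\gamma)$ points $(\alpha,\beta)\in[a]\times\mathbb F_q$, take the base classifiers
$$(\alpha,\beta)\mapsto\epsilon_\alpha(-1)^{\operatorname{Tr}\rho(\beta)},$$
where $\epsilon\in\{-1,1\}^a$ and $\rho$ is a polynomial over $\mathbb F_q$ of degree at most three. There are at most $2^aq^4\le N$ of them.

For a random $\rho$, the signs $(-1)^{\operatorname{Tr}\rho(\beta)}$ are uniform and 4-wise independent. Comparing second and fourth moments by Hölder's inequality gives, for every $v\in\mathbb R^q$,
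$$\mathbb E\Big|\sum_\beta v_\beta(-1)^{\operatorname{Tr}\rho(\beta)}\Big|\ge\|v\|_2/\sqrt3\ge\gamma\|v\|_1.$$
Sum this over $\alpha$ and choose the signs $\epsilon_\alpha$ optimally. For every labeling and every distribution on the points, some base classifier then has correlation at least $\gamma$ with the labels. By the minimax theorem, some vote has margin $\gamma$ on all the points.

Since ThinSV does not depend on $\delta$, integrating (10) bounds its expected excess error by $O(\sqrt{\tau^*\ell_\gamma/n}+\ell_\gamma/n)$. This matches the lower bound.

## 6 Conclusion

We showed that the algorithmic lower bounds for margin classifiers are attained by a single hyperplane, and by a single vote over a finite base class. It suffices to discard the margin errors, retrain on geometrically thinned subsets, and select one of the resulting models. The proof rests on the fact that the subsets of a dataset yield few distinct models.

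Our results are theoretical, and we made no attempt to optimize the constants. Three questions remain: whether the soft-margin SVM attains (4) without post-processing, whether the additive term in Corollary 1 can be removed, and whether Theorem 2 extends to infinite base classes with $\ln N$ replaced by the VC dimension.
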